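\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf A Short Proof of the Performance Bound for Multi-Objective Multi-Agent Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the multi-objective algorithm of Blondin and Hale, agents average their priorities while using those same priorities as the weights of a distributed gradient method. The main theorem about the algorithm bounds each agent's limiting optimality gap by a multiple of the step size. This paper proves that theorem by summing one inequality for the weighted squared distance to an optimum. Averaging lowers this quantity by a term quadratic in the agents' disagreement, while disagreement harms the gradient step only linearly. Completing the square removes the disagreement, so it never has to be estimated. The proof uses no products of weight matrices and no auxiliary iterates. It also replaces a constant exponential in the number of agents by one linear in the diameter of the network.
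\end{abstract}

\section{INTRODUCTION}

Agents that optimize over a network need not agree on how much each of their objectives matters. Blondin and Hale \cite{BH20} address this by running two updates together: a consensus update on priorities, and the distributed gradient method of \cite{NO09} with the current priorities as weights. The resulting weight matrices vary with time and are only row stochastic. The main result, \cite[Theorem 4]{BH20}, states that each agent's time-averaged iterate asymptotically minimizes the sum of the objectives, weighted by the average priorities, up to an error proportional to the step size.

The argument in \cite{BH20} has five stages: \textit{i)} quoting the geometric convergence of products of the weight matrices from \cite{NO09}, \textit{ii)} identifying the limit of these products, \textit{iii)} bounding the distance from each agent to an auxiliary sequence, \textit{iv)} bounding the objective along that sequence, and \textit{v)} transferring the bound back to the agents. For the last three, the reader is referred to \cite{NO10}. The later analysis of a projected variant \cite{BH21} also passes through matrix products and a separate disagreement estimate. So does the study of general row stochastic weights in \cite{Li21}.

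In this paper, we work directly with the agents' weighted squared distance to an optimum. Two short lemmas describe one averaging step, after which the proof is the usual telescoping argument for the centralized subgradient method. The only tools are convexity, the Cauchy--Schwarz inequality, and the spectral theorem for one fixed symmetric matrix.

The ingredients have precedents. It is well known that a fixed row stochastic matrix weights the objectives by its stationary vector; see, e.g., \cite[Lemma 3]{Li21}. The decrease of a quadratic function under averaging underlies the polynomial bounds for doubly stochastic weights in \cite{NOOT}. Its weighted form is developed by Touri and Nedi\'c \cite{TN} and Nedi\'c and Liu \cite{NL}, and Lemma~\ref{lem:avg} is a perturbed version of it. We recall the idea of keeping this decrease in the recursion for the distance to an optimum from Srivastava and Nedi\'c \cite{SN}. The closest computation we know is that of Wu, Yin, and Dai \cite[Proposition 4]{WYD}. For a fixed symmetric matrix and strongly convex objectives, they absorb a linear disagreement term into a quadratic one to prove stability, and then unroll a separate consensus recursion to bound the objective. Our contribution is to show that this absorption alone gives each agent's objective bound, and that for the weights of \cite{BH20} it can be carried out with one fixed weighting, the average priorities.

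Section~\ref{sec:graph} fixes graph notation, and Section~\ref{sec:model} recalls the problem and the algorithm. Section~\ref{sec:weights} proves the two lemmas, and Section~\ref{sec:grad} proves the theorem. Section~\ref{sec:ex} gives two examples that explain the form of the statement, and Section~\ref{sec:end} closes the paper.

\section{GRAPH THEORY AND NOTATION}
\label{sec:graph}

The agents are the vertices $[n]=\{1,\ldots,n\}$, $n\ge2$, of a fixed, connected, undirected graph $G$ without self-loops. We write $N_i$ for the set of neighbors of $i$, $\Delta_{max}$ for the largest degree, and $\delta\le n-1$ for the diameter of $G$. The Laplacian $\mathcal{L}$ is symmetric, its kernel is spanned by the all-ones vector $\boldsymbol{1}$, and its other eigenvalues lie in $(0,2\Delta_{max}]$. The all-ones matrix is $J$. The Euclidean norm and its induced matrix norm are both written $\|\cdot\|$.

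\section{MULTI-AGENT OPTIMIZATION MODEL}
\label{sec:model}

\subsection{Problem Formulation}

Agent $i$ holds an objective $f_i$ and an initial priority vector $w^i(0)\in\mathbb{R}^n$ whose entries are positive and sum to $1$. Set
\begin{equation*}
\phi=\frac1n\sum_{i=1}^n w^i(0),\qquad \eta=\min_{i,j\in[n]}w^i_j(0).
\end{equation*}
Then $\sum_i\phi_i=1$, each $\phi_i\ge\eta$, and $0<\eta\le1/n$.

\begin{problem}
Minimize $f(x)=\sum_{i=1}^n\phi_if_i(x)$ over $x\in\mathbb{R}^m$. \hfill$\diamond$
\end{problem}

\begin{assumption}\label{as:convex}
Each $f_i:\mathbb{R}^m\to\mathbb{R}$ is convex and continuously differentiable, and $f$ has a minimizer $x^*$. \hfill$\triangle$
\end{assumption}

\subsection{Update Law}

Fix $c\in(0,1/\Delta_{max})$ and, as in \cite[Theorem 4]{BH20}, a common constant step size $\alpha>0$. From arbitrary points $x^i(0)\in\mathbb{R}^m$, the algorithm of \cite{BH20} computes
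\begin{align}
w^i(k+1)&=w^i(k)+c\sum_{j\in N_i}\big(w^j(k)-w^i(k)\big),\label{eq:w}\\
x^i(k+1)&=\sum_{j=1}^na^i_j(k)x^j(k)-\alpha d^i(k),\label{eq:x}
\end{align}
where $d^i(k)=\nabla f_i(x^i(k))$. Row $i$ of the weight matrix $A(k)$ is
\begin{equation}\label{eq:A}
a^i_j(k)=\begin{cases}
w^i_j(k), & j\in N_i,\\
1-\sum_{l\in N_i}w^i_l(k), & j=i,\\
0,&\text{otherwise}.
\end{cases}
\end{equation}

\begin{assumption}\label{as:grad}
There is a constant $L$ with $\|\nabla f_i(x^l(k))\|\le L$ for all $i,l\in[n]$ and $k\ge0$. \hfill$\triangle$
\end{assumption}

This is weaker than the global gradient bound in the analysis of \cite{NO10}, on which \cite{BH20} relies. The condition written out in \cite{BH20} mentions only the gradients $d^i(k)$. Section~\ref{sec:ex} shows that the theorem is false if $L$ bounds only those, and says what remains true in that case.

\section{PROPERTIES OF THE WEIGHTS AND THE AVERAGING STEP}
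\label{sec:weights}

\subsection{Approximate stationarity of $\phi$}

Let $P=I-c\mathcal{L}$. By the choice of $c$, the matrix $P$ is symmetric and stochastic, and its eigenvalues on $\boldsymbol{1}^{\perp}$ lie in $(-1,1)$. Fix $\rho\in(0,1)$ bounding their absolute values. Then $\|P^k-J/n\|\le\rho^k$, and we set
\begin{equation*}
\epsilon_k=2\sqrt n\,\rho^k .
\end{equation*}
The first lemma says that $\phi$ is stationary for $A(k)$ up to this error.

\begin{lemma}\label{lem:w}
For all $k\ge0$, the matrix $A(k)$ is row stochastic, $a^i_j(k)\ge\eta$ for $j\in N_i\cup\{i\}$, and
\begin{equation}\label{eq:stat}
\sum_{j}\Big|\sum_{i}\phi_ia^i_j(k)-\phi_j\Big|\le\epsilon_k.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:w}, $w^i(k)=\sum_l[P^k]_{il}\,w^l(0)$ is a convex combination of the initial priorities. Its entries are therefore at least $\eta$ and sum to $1$, which gives the first two claims. Moreover,
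\begin{equation*}
\|w^i(k)-\phi\|_1\le\sum_l\big|[P^k-J/n]_{il}\big|\le\sqrt n\,\rho^k.
\end{equation*}
Omitting $k$, we obtain from \eqref{eq:A} and the symmetry of $G$ that
\begin{equation*}
\sum_i\phi_ia^i_j-\phi_j=\sum_{i\in N_j}\Big(\phi_i(w^i_j-\phi_j)-\phi_j(w^j_i-\phi_i)\Big),
\end{equation*}
since the products $\phi_i\phi_j$ cancel. Hence the left side of \eqref{eq:stat} is at most $2\sum_i\phi_i\|w^i-\phi\|_1\le\epsilon_k$.
\end{proof}

\subsection{Decrease under averaging}

The second lemma measures what one averaging step gains when the agents disagree.

\begin{lemma}\label{lem:avg}
Let $x^1,\ldots,x^n$ lie within distance $R$ of a point $z$. Put $v^i=\sum_ja^i_j(k)x^j$ and $D=\max_{i,j}\|x^i-x^j\|$. Then
\begin{equation*}
\sum_i\phi_i\|v^i-z\|^2\le\sum_i\phi_i\|x^i-z\|^2+\epsilon_kR^2-\frac{\eta^2D^2}{2\delta}.
\end{equation*}
\end{lemma}

\begin{proof}
Let $S_i=\sum_ja^i_j\|x^j-v^i\|^2$. Expanding squares about the mean $v^i$ gives
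\begin{equation*}
\|v^i-z\|^2=\sum_ja^i_j\|x^j-z\|^2-S_i.
\end{equation*}
Multiply by $\phi_i$ and sum over $i$. In view of \eqref{eq:stat}, it remains to show that $\sum_i\phi_iS_i\ge\eta^2D^2/(2\delta)$. For any $j\in N_i$,
\begin{equation*}
S_i\ge\eta\big(\|x^i-v^i\|^2+\|x^j-v^i\|^2\big)\ge\frac\eta2\|x^i-x^j\|^2.
\end{equation*}
Join two agents that attain $D$ by a shortest path $i_0,\ldots,i_r$ in $G$. Its vertices are distinct and $r\le\delta$, so
\begin{equation*}
\sum_i\phi_iS_i\ge\frac{\eta^2}2\sum_{t=0}^{r-1}\|x^{i_t}-x^{i_{t+1}}\|^2\ge\frac{\eta^2D^2}{2\delta}
\end{equation*}
by the triangle and Cauchy--Schwarz inequalities.
\end{proof}

\section{GRADIENT CONVERGENCE}
\label{sec:grad}

We now bound the objective at the time averages
\begin{equation*}
\hat x^l(k)=\frac1k\sum_{h=1}^kx^l(h).
\end{equation*}
Let $R_h=\max_i\|x^i(0)-x^*\|+\alpha Lh$ and
\begin{equation*}
K=R_1^2+\sum_{h=1}^\infty\epsilon_hR_h^2,
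\end{equation*}
which is finite because $\rho<1$. The constant of \cite{BH20} is
\begin{equation*}
C_2=8m\Big(1+\frac{m\Omega}{\beta(1-\beta^{1/B_0})}\Big)+\|\phi\|^2m,
\end{equation*}
with $B_0=n-1$, $\Omega=1+\eta^{-B_0}$, and $\beta=1-\eta^{B_0}$. In \cite{BH20}, the letter $m$ serves both for the dimension and, in places, for the number of agents. We use only $m\ge1$, so both readings of $C_2$ are covered.

\begin{Theorem}\label{thm:main}
Under Assumptions \ref{as:convex} and \ref{as:grad}, for all $l\in[n]$ and $k\ge1$,
\begin{equation}\label{eq:rate}
f(\hat x^l(k))\le f(x^*)+\frac{\alpha L^2}2\Big(1+\frac{8\delta}{\eta^2}\Big)+\frac K{2\alpha k}.
\end{equation}
In particular, \cite[Theorem 4]{BH20} holds:
\begin{equation}\label{eq:BH}
\limsup_{k\to\infty}f(\hat x^l(k))\le f(x^*)+\frac{\alpha L^2C_2}{2\eta}.
\end{equation}
\end{Theorem}

\begin{proof}
Let $V(h)=\sum_i\phi_i\|x^i(h)-x^*\|^2$. Each update \eqref{eq:x} is a convex combination followed by a step of length at most $\alpha L$, so $\|x^i(h)-x^*\|\le R_h$ for all $i$ and $h$.

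Fix $h$, write $x^i=x^i(h)$ and $d^i=d^i(h)$, and take $v^i$ and $D$ as in Lemma~\ref{lem:avg} at time $h$. Then $\|v^i-x^i\|\le D$. Using convexity of $f_i$, first at $x^i$ and then at $x^l$, we get
\begin{equation}\label{eq:cvx}
\begin{split}
\langle d^i,v^i-x^*\rangle&\ge f_i(x^i)-f_i(x^*)-LD\\
&\ge f_i(x^l)-f_i(x^*)-2LD.
\end{split}
\end{equation}
Expand $V(h+1)=\sum_i\phi_i\|v^i-x^*-\alpha d^i\|^2$, and apply \eqref{eq:cvx} and Lemma~\ref{lem:avg} with $z=x^*$:
\begin{equation*}
\begin{split}
V(h+1)\le{}&V(h)-2\alpha\big(f(x^l(h))-f(x^*)\big)+\epsilon_hR_h^2\\
&+\alpha^2L^2+\Big[4\alpha LD-\frac{\eta^2D^2}{2\delta}\Big].
\end{split}
\end{equation*}
Whatever the value of $D$, the bracket is at most $8\delta\alpha^2L^2/\eta^2$. Summing over $h=1,\ldots,k$ and using $V(1)\le R_1^2$ and $V(k+1)\ge0$ gives
\begin{equation*}
2\alpha\sum_{h=1}^k\big(f(x^l(h))-f(x^*)\big)\le K+k\alpha^2L^2\Big(1+\frac{8\delta}{\eta^2}\Big).
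\end{equation*}
Dividing by $2\alpha k$ and using convexity of $f$ proves \eqref{eq:rate}.

Finally, $\delta\le n-1\le2^{n-2}\le\eta^{2-n}$, and $C_2\ge8\Omega$ because $0<\beta<1$. Thus
\begin{equation*}
1+8\delta\eta^{-2}\le1+8\eta^{-n}\le8\Omega/\eta\le C_2/\eta,
\end{equation*}
and \eqref{eq:BH} follows from \eqref{eq:rate}.
\end{proof}

As in \cite{BH20}, a small initial priority weakens the guarantee. The loss in \eqref{eq:rate} is of order $\eta^{-2}$ for every network size, whereas $C_2/\eta$ exceeds $\eta^{-(2n-1)}$.

The proof did not use the transition matrices $\Phi(k,s)=A(k)\cdots A(s)$. Their limit, which is the subject of \cite[Theorem 2]{BH20}, also follows from the two lemmas.

\begin{corollary}
Let $\tau_s=\sum_{h\ge s}\epsilon_h$. For all $k\ge s\ge0$ and all $i,j$,
\begin{equation*}
\big|[\Phi(k,s)]_{ij}-\phi_j\big|\le\tau_s+\frac1\eta\sqrt{\frac{2\delta(1+\tau_s)}{k-s+1}}.
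\end{equation*}
Hence every row of $\Phi(k,s)$ tends to $\phi$ as $s$ and $k-s$ tend to infinity.
\end{corollary}

\begin{proof}
Let $u(s)$ be the $j$th unit vector and let $u(h+1)=A(h)u(h)$, so that $u(k+1)$ is column $j$ of $\Phi(k,s)$. The entries of $u(h)$ stay in $[0,1]$, and their largest difference $D(h)$ is non-increasing. Summing Lemma~\ref{lem:avg} with $z=0$ and $R=1$ over $h=s,\ldots,k$ gives
\begin{equation*}
(k-s+1)\,\frac{\eta^2D(k+1)^2}{2\delta}\le1+\tau_s.
\end{equation*}
The mean $\sum_i\phi_iu_i(h)$ starts at $\phi_j$ and, by \eqref{eq:stat}, moves by at most $\epsilon_h$ at step $h$. Every entry of $u(k+1)$ is within $D(k+1)$ of the final mean.
\end{proof}

\section{EXAMPLES}
\label{sec:ex}

The following two examples, both with $n=2$ and $m=1$, are not needed for the proof.

The first concerns Assumption~\ref{as:grad}. Let all priorities equal $1/2$ and, for $M>0$, let
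\begin{align*}
f_1(x)&=-x+M\min\{x,0\}^2,\\
f_2(x)&=x+M\max\{x,0\}^2,
\end{align*}
so that $f(x)=Mx^2/2$. The state $(x^1,x^2)=(\alpha,-\alpha)$ is fixed by \eqref{eq:x}, with $|d^1|=|d^2|=1$. Each agent's optimality gap is $M\alpha^2/2$, which is unbounded in $M$. Thus \eqref{eq:BH} fails if $L$ is required to bound only the $d^i(k)$. Under that weaker condition, our proof with the second line of \eqref{eq:cvx} omitted still gives \eqref{eq:rate} and \eqref{eq:BH} with $\sum_i\phi_if_i(\hat x^i(k))$ in place of $f(\hat x^l(k))$.

The second shows that the coefficient of $1/k$ must depend on $c$, as $K$ does through $\rho$. Let $w^1(0)=(3/4,1/4)$ and $w^2(0)=(1/2,1/2)$, so that $\phi=(5/8,3/8)$. Let $f_1(x)=x$, and let $f_2'$ equal $-2$ on $(-\infty,1]$, rise linearly on $[1,2]$, and vanish on $[2,\infty)$. Then $f$ has a minimizer, and $f(0)-f(x^*)\ge f(0)-f(1)=1/8$. For $\alpha\le1/4$, start at $(x^1,x^2)=(0,4\alpha)$, which is a fixed point of \eqref{eq:x} when $c=0$. By continuity, $\hat x^1(k)\to0$ as $c\to0$ for each fixed $k$. Taking $\alpha$ small, then $k$ large, then $c$ small rules out every bound $C\alpha+C'(\alpha)/k$ on the gap with $C$ and $C'$ independent of $c$. The intermediate finite-time estimate \cite[Lemma 5]{BH20} has this form as printed, and \eqref{eq:rate} is a corrected version with the same $1/k$ rate.

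\section{CONCLUSIONS}
\label{sec:end}

We derived the performance bound of Blondin and Hale from one telescoping inequality. The average priorities are stationary for the weight matrices up to a geometrically small error, and the decrease produced by averaging absorbs the error caused by disagreement. The argument also gives a smaller constant, a finite-time rate, and the limit of the transition matrices.

\end{document}
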